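# Exact Realization and Optimal Rates for Kalman–Bucy–Koopman Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman–Bucy–Koopman (KBK) filter recovers the Mortensen value function from a linear system driven by the measurements. It is known to be exact when the output lies in the span of the principal Koopman eigenfunctions and the noise weight is constant in eigenfunction coordinates. This paper removes both hypotheses. We treat smooth $n$-dimensional systems with a uniformly nondegenerate noise weight, a coercive prior and a one-sided growth bound on the drift. Each has an index $\kappa$, computed from Poisson brackets of the output. Either $\kappa=\infty$ or $2\le\kappa\le4n$, and the value $4n$ occurs. Up to an additive constant, at most $2n$ linear states give the value function exactly if $\kappa=\infty$. Otherwise $N$ linear states give it with error $O(N^{-\kappa})$ on bounded sets of states, times and square-integrable data. We prove a matching lower bound for all filters with linear state dynamics, arbitrary output injection and arbitrary read-out. On sufficiently large sets of states, it holds for every prior if $\kappa=2$, and for almost every Gaussian prior in general (at all times for analytic models, at small times otherwise). Under nondegeneracy conditions, the same rate is locally optimal for the state estimate.

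## I. Introduction

The Kalman–Bucy filter [2] summarizes a measurement record by the state of a linear system. Its nonlinear counterpart, the minimum-energy estimator of Mortensen [3]–[5], propagates instead a value function that solves a Hamilton–Jacobi (HJ) equation. Vaidya [1] showed that the linear structure survives in some nonlinear problems. If the output is a combination of the principal Koopman eigenfunctions and the noise weight is adapted to them, the value function is quadratic in these eigenfunctions, and the data enter through $n$ linear equations.

The span condition is restrictive, and the survey [6] identifies such conditions as a central limitation of Koopman observers. For other outputs, [1] offers a perturbation bound and a lifted filter built from products of eigenfunctions. It does not show that the lifted filter converges.

Other approximations of the Mortensen estimator use nonlinear state dynamics. They include the max-plus method [7] and higher order extended Kalman filters, for which [8] reports that no error bounds are available. Local regularity of the estimator is proved in [9] for quadratic dynamics. Exact stochastic filters go back to Beneš [10] and are studied through estimation algebras. The recent paper [11] describes these algebras for unit diffusion, assuming that they are spanned by the Zakai operator and by operators of order at most one with scalar commutators.

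Linear dynamics followed by a static map is also the form of Kazantzis–Kravaris/Luenberger (KKL) observers [12], which have been matched locally to the minimum-energy estimator in [13]. Such systems approximate all operators with fading memory [14]. Storing projections of the past input is the principle of [15], and rates for linear target functionals appear in [16]. To our knowledge, the optimal rate for the Mortensen filter has not been determined.

This paper makes three contributions, all under Assumption 1 below.

1. We give a test for exactness that involves $4n$ matrices of Poisson brackets, and an explicit filter when the test is passed. This contains the exact theorem of [1]. The test is necessary for almost every Gaussian prior, and $4n$ cannot be lowered.
2. If the test first fails at step $\kappa$, we construct a linear filter of order $N$ with error $O(N^{-\kappa})$ on bounded sets. It needs no small noise, convexity or differentiability of the value function. We also bound the error of the estimate near regular data. For small perturbations of detectable linear systems with bounded data, this bound is uniform in time.
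3. We prove matching lower bounds under the conditions of Theorems 3 and 4. In the setting of [1], either the output is affine in the principal eigenfunctions, or the optimal rate on large balls is exactly $N^{-2}$. In the second case the lifted filter of [1] does not converge.

These results count filter states. They do not bound the cost of evaluating the read-out, and they say nothing against filters whose dynamics is nonlinear in the filter state. Measurement records are functions, as in Mortensen's formulation, and white-noise records are not treated.

Several ingredients have precedents. Constant Markov parameters characterize linear input–output responses [17], and their symmetry is a known feature of Hamiltonian control systems [18]. Our exact filter is of Wei–Norman type [19]. That a Lie bracket limits the accuracy obtainable from finitely many samples of a driving signal was discovered by Clark and Cameron [20].

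## II. Preliminaries and Notations

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\rightharpoonup$ for the inner product and weak convergence in $L^2(0,t)$, $\|\cdot\|_q$ for the $L^q$ norm, and $H^k$ for the Sobolev spaces. We set $\operatorname{osc}_\Omega g=\sup_\Omega g-\inf_\Omega g$. The constant $c>0$ may change from line to line. For $\xi=(x,p)\in\mathbb R^{2n}$, the Poisson bracket is $\{a,b\}=\partial_xa\cdot\partial_pb-\partial_pa\cdot\partial_xb$. For vector functions, $\{a,b\}$ is the matrix with entries $\{a_i,b_j\}$.

We use two classical theorems.

*Jackson's theorem* [21, Ch. 7]. Let $q\in\{2,\infty\}$ and $K\ge k\ge1$. On an interval of length at most one, for every $g\in W^{k,q}$ there is a polynomial $\pi$ of degree less than $K$ with $\|g-\pi\|_q\le c_kK^{-k}\|g^{(k)}\|_q$.

*Lyapunov's theorem* [22, Ch. 16]. Let $g_0,\dots,g_d$ be integrable vector functions on an interval $I$, and let $\theta_0,\dots,\theta_d\ge0$ be measurable with sum one. Then there is a measurable partition $I_0,\dots,I_d$ of $I$ with $\sum_i\int_{I_i}g_i=\sum_i\int_I\theta_ig_i$.

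### A. Minimum-Energy Estimation

Consider $\dot x=f(x)+w$, $y=h(x)+v$, with $x\in\mathbb R^n$ and $y\in\mathbb R^d$. We scale the output so that its weight is the identity. The cost of a path $\gamma\in H^1$ is
$$
J_t[\gamma;y]=V_0(\gamma(0))+\frac12\int_0^t\Big(w^\top G(\gamma)^{-1}w+|y-h(\gamma)|^2\Big)d\tau,\qquad w=\dot\gamma-f(\gamma). \tag{1}
$$
The value function $V(x,t;y)$ is the minimum subject to $\gamma(t)=x$, which we call the *fixed-end* problem. The estimate $\hat x(t;y)$ is the endpoint of a minimizer of the *free-end* problem. The prior is *Gaussian* if $V_0=\frac12(x-\mu)^\top\Sigma^{-1}(x-\mu)$ with $\Sigma\succ0$. The following is assumed throughout.

**Assumption 1.** The maps $f,h,G,V_0$ are $C^\infty$, and $G$ is symmetric. For some $c$, we have $c^{-1}I\preceq G(x)\preceq cI$ and $x^\top f(x)\le c(1+|x|^2)$. Moreover $V_0\ge0$, and $V_0(x)\to\infty$ as $|x|\to\infty$.

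The HJ equation of (1) is $\partial_tV+\mathcal H_y(x,\nabla V)=0$, where
$$
\mathcal H_y=\mathcal H_0+y^\top h-\tfrac12|y|^2,\qquad \mathcal H_0=p^\top f+\tfrac12p^\top Gp-\tfrac12|h|^2 .
$$
An *extremal* is a solution $\xi=(\gamma,p)$ of
$$
\dot\gamma=\partial_p\mathcal H_y,\qquad \dot p=-\partial_x\mathcal H_y,\qquad p(0)=\nabla V_0(\gamma(0)). \tag{2}
$$
The next lemma collects standard facts in the form we need.

**Lemma 1.** Let $0<t\le T$ and $\|y\|_2\le\rho$. Parts (a) and (b) concern either the free-end problem or the fixed-end problem with $|x|\le\rho$.

(a) Minimizers exist. Each is the first component of an extremal, called *optimal*, with $\|\xi\|_\infty+\|\dot\xi\|_2\le c(T,\rho)$. In the free-end problem $p(t)=0$.

(b) If $y_j\rightharpoonup y$ and the minimizer for $y$ is unique, then optimal extremals for $y_j$ converge uniformly to the one for $y$.

(c) The fixed-end minimizer is unique for almost every $x$.

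(d) Fix $x,x'$. Put $F(y)=V(x',t;y)-V(x,t;y)$ and $e_y=h(\gamma)-h(\gamma')$, where $\gamma,\gamma'$ are any minimizers ending at $x,x'$. Then $F$ is weakly sequentially continuous, and
$$
F(y+\delta)-F(y)=\int_0^1\langle e_{y+\theta\delta},\delta\rangle\,d\theta . \tag{3}
$$

*Proof.* (a) Some admissible constant path has cost at most $c$. For all paths with no larger cost, $\gamma(0)$ and $\|w\|_2$ are bounded. Since $\frac{d}{d\tau}|\gamma|^2\le c(1+|\gamma|^2)+|w|^2$, so are $\|\gamma\|_\infty$ and $\|\dot\gamma\|_2$. The direct method gives a minimizer. With $p=G^{-1}w$, the Euler–Lagrange and transversality conditions are (2), together with $p(t)=0$ for a free end. Now $p(0)$ and $\|p\|_2$ are bounded, and $|\dot p|\le c(1+|p|^2+|y|)$. This bounds $\|p\|_\infty$, and then $\|\dot p\|_2$.

(b) By (a), every subsequence has a further subsequence converging uniformly to some $(\bar\gamma,\bar p)$. Along it, $\dot\gamma_j=f(\gamma_j)+G(\gamma_j)p_j$ also converges uniformly. We have
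$$
J_t[\gamma;y]-\tfrac12\|y\|_2^2=J_t[\gamma;0]-\langle h(\gamma),y\rangle . \tag{4}
$$
The right side passes to the limit, both for $\gamma_j$ and for any fixed competitor. Hence $\bar\gamma$ is the minimizer, and it determines $\bar p$.

(c) Translating a minimizer by a vector $b$ with $|b|\le1$ and using (2) gives
$$V(x+b,t;y)\le V(x,t;y)+p(t)^\top b+c|b|^2.$$
Thus $V$ is locally Lipschitz in $x$. Wherever it is differentiable, $p(t)=\nabla V$, which determines the extremal. Rademacher's theorem gives the claim.

(d) By (4), $V(x,t;y+\theta\delta)-\frac12\|y+\theta\delta\|_2^2$ is a finite-valued minimum of affine functions of $\theta$. It is therefore locally Lipschitz. Where its derivative exists, it equals $-\langle h(\gamma),\delta\rangle$ for every minimizer $\gamma$. This gives (3). For data bounded in $L^2$, the functions $e_y$ are bounded in $H^1$ and hence precompact in $L^2$. Weak continuity then follows from (3). ∎

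### B. Koopman Generator of the Hamiltonian Flow

Let $\mathcal K\psi=\{\psi,\mathcal H_0\}$ be the Koopman generator of the flow of $\mathcal H_0$. Define
$$
u_k=\mathcal K^kh,\qquad M_k=\{u_{k-1},h\}.
$$
These functions are polynomial in $p$, and $M_k$ is a $d\times d$ matrix. Along every extremal,
$$
\tfrac{d}{d\tau}u_{k-1}(\xi)=u_k(\xi)+M_k(\xi)\,y . \tag{5}
$$

**Definition 1.** The *index* $\kappa$ is the least $k$ for which $M_k$ is not constant on $\mathbb R^{2n}$. If there is no such $k$, then $\kappa=\infty$.

Since $M_1=0$ and $M_2=-Dh\,G\,Dh^\top$, we have $\kappa\ge2$. The index does not depend on the prior.

**Lemma 2.** (a) If $a+b+1\le\kappa$, then $\{u_a,u_b\}=(-1)^bM_{a+b+1}$. In particular, $M_k^\top=(-1)^kM_k$ for $k\le\kappa$.

(b) Let $\kappa<\infty$, and let $\xi,\xi'$ be extremals for the same data. Then $e=h(\gamma)-h(\gamma')$ lies in $H^\kappa$. It satisfies $e^{(k)}=u_k(\xi)-u_k(\xi')$ for $k<\kappa$, and
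$$
e^{(\kappa)}=u_\kappa(\xi)-u_\kappa(\xi')+\big(M_\kappa(\xi)-M_\kappa(\xi')\big)y . \tag{6}
$$

*Proof.* (a) We use induction on $k=a+b+1$, the case $k=1$ being the definition. If the claim holds for some $k<\kappa$, the corresponding brackets are constant. By the Jacobi identity, applying $\mathcal K$ gives $\{u_{a+1},u_b\}=-\{u_a,u_{b+1}\}$. This proves the claim for $k+1$. Taking $a=0$ gives the symmetry.

(b) Subtract the two instances of (5). The terms with constant $M_k$ cancel. ∎

### C. Special Case: The KBK Filter

In [1], the principal eigenfunctions $\Phi=(\phi_1,\dots,\phi_n)^\top$ satisfy $D\Phi\,f=\Lambda\Phi$. They serve as coordinates, which we take to mean that $\Phi$ is a diffeomorphism of $\mathbb R^n$. The HJ equation of [1] has $G=D\Phi^{-1}R\,D\Phi^{-\top}$ with constant $R\succ0$. In the coordinates $z=\Phi(x)$, this is problem (1) with
$$
f=\Lambda z,\qquad G=R,\qquad V_0\ \text{Gaussian}, \tag{7}
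$$
and Assumption 1 holds. The main theorem of [1] states that if $h=Cz$, then $V=\frac12z^\top Pz+\bar s^\top z+\bar r$, where
$$
\dot P=-\Lambda^\top P-P\Lambda-PRP+C^\top C,\qquad \dot{\bar s}=-(\Lambda^\top+PR)\bar s-C^\top y . \tag{8}
$$
The matrix $P$ is independent of the data. The scalar $\bar r$ affects neither the estimate nor the normalized density proportional to $e^{-V}$.

## III. KBK-Type Filters via the HJ Formulation

We keep the structure of (8) and allow any dimension and any read-out.

**Definition 2.** A *KBK-type filter of order $N$* is a system
$$
\dot s=A(\tau)s+b(\tau,y(\tau)),\qquad s(0)=s_0\in\mathbb R^N, \tag{9}
$$
with $A$ and $b$ continuous. It comes with arbitrary read-out maps $W(x,t,s)$ for the value function and $X(t,s)$ for the estimate.

The injection $b$ may be nonlinear, so KKL observers are included. Fix $t>0$, a nonempty bounded open set $\Omega$, a bounded record $y^0$ and $\rho>0$. Let $\mathcal Y=\{y:\|y-y^0\|_\infty\le\rho\}$, and define
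$$
\mathcal E_N=\inf\,\sup_{y\in\mathcal Y}\operatorname{osc}_\Omega\big[V(\cdot,t;y)-W(\cdot,t,s(t))\big],\qquad
\hat{\mathcal E}_N=\inf\,\sup_{y\in\mathcal Y}\big|\hat x(t;y)-X(t,s(t))\big| .
$$
The infima run over all filters of order $N$. The second quantity is used only when $\hat x$ is unique on $\mathcal Y$. Both are nonincreasing in $N$.

First, Theorem 1 gives the exact filter. Second, Theorems 2 and 3 bound $\mathcal E_N$ from both sides when $\kappa<\infty$. Finally, Theorems 4 and 5 treat the estimate.

### A. Exact Realization

Let $\mathcal A_m$ be the real span of $1$ and the components of $u_0,\dots,u_m$. Let $\mathcal A_{-1}$ consist of the constants.

**Lemma 3.** Suppose $2m+2<\kappa$. Then every $\psi\in\mathcal A_m$ has the form $p^\top Z(x)+g(x)$, where $Z$ is a complete vector field. These fields commute and form a space of dimension at most $n$. The elements with $Z=0$ have $\nabla g^\top G\nabla g$ constant and form a space of dimension at most $n+1$.

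*Proof.* By Lemma 2, brackets between $\mathcal A_m$ and $\mathcal A_{m+1}$ are constant. Put $\mathcal Q=\frac12p^\top Gp$.

Suppose that $\psi=p^\top Z+g$ belongs to $\mathcal A_m$. The part of $\{\psi,\mathcal K\psi\}$ quadratic in $p$ vanishes, so $\{p^\top Z,\{p^\top Z,\mathcal Q\}\}=0$. Let $\varphi^\sigma$ be the flow of $Z$. The Hamiltonian flow of $p^\top Z$ is $(x,p)\mapsto(\varphi^\sigma(x),(D\varphi^\sigma)^{-\top}p)$, and $\mathcal Q$ is affine in $\sigma$ along it. Hence
$$
G_\sigma:=(D\varphi^\sigma)^{-1}G(\varphi^\sigma(x))(D\varphi^\sigma)^{-\top}=G(x)+\sigma S(x)
$$
for a symmetric matrix $S(x)$, as long as the orbit of $x$ exists.

Suppose the orbit escapes at a finite time $\sigma^*>0$. Since $G_\sigma$ is affine and positive definite on $[0,\sigma^*)$, we have $G_\sigma\succeq(1-\sigma/\sigma^*)G(x)$. Using $Z(\varphi^\sigma(x))=D\varphi^\sigma Z(x)$, we obtain
$$
|Z(\varphi^\sigma(x))|^2\le c\,Z(x)^\top G_\sigma^{-1}Z(x)\le \frac{c}{\sigma^*-\sigma}.
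$$
The orbit then has finite length, a contradiction. The same holds for negative times, so $Z$ is complete.

Positivity of $G_\sigma$ for all real $\sigma$ now forces $S=0$. Thus $\{p^\top Z,\mathcal Q\}=0$, which means that $Z$ is a Killing field of the metric $G^{-1}$. It also shows that $\mathcal K\psi$ is affine in $p$. Starting from $h$, induction proves the first assertion.

The part of $\{\psi,\psi'\}$ linear in $p$ is $-p^\top[Z,Z']$, so the fields commute. Choose among them $Z_1,\dots,Z_k$ that are pointwise independent on a ball, with $k$ maximal. On that ball, any other field of the family is $Z=\sum_ia_iZ_i$ with smooth $a_i$. Commutation gives $Z_j^\top\nabla a_i=0$. The Killing equation gives
$$\sum_i(p^\top Z_i)(\nabla a_i^\top Gp)=0\quad\text{for all }p.$$
Polarizing this identity against $G^{-1}Z_j$ yields $\sum_i(Z_j^\top G^{-1}Z_i)\nabla a_i=0$. The Gram matrix is invertible, so the $a_i$ are constant. A Killing field that vanishes on a ball vanishes everywhere. Hence the fields form a space of dimension $k\le n$.

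If $Z=0$, then $\nabla g^\top G\nabla g=\{g,\mathcal Kg\}$ is constant. The kernel of $g\mapsto\nabla g(0)$ therefore consists of constants, which gives the last bound. ∎

**Theorem 1.** Suppose that $M_1,\dots,M_{4n}$ are constant. Then $\kappa=\infty$. Let $1,\Psi_1,\dots,\Psi_N$ be a basis of $\mathcal A_{2n-1}$. Then $N\le2n$, and there are constant $L,l,C,c_0,\Gamma$ with
$$
\mathcal K\Psi=L\Psi+l,\qquad h=C\Psi+c_0,\qquad \{\Psi,\Psi\}=\Gamma . \tag{10}
$$
For $s\in\mathbb R^N$, write $s^\top\Psi=p^\top Z_s+g_s$. Let $\varphi_s^\sigma$ be the flow of $Z_s$, and put
$$
(\mathcal T_sU)(x)=U(\varphi_s^{-1}(x))-\int_0^1g_s(\varphi_s^{-\sigma}(x))\,d\sigma .
$$
Then, for all $t>0$ and $y\in L^2(0,t)$,
$$
\boxed{\begin{aligned}
V(\cdot,t;y)&=\mathcal T_{s(t)}V(\cdot,t;0)+r(t),\\
\dot s&=-L^\top s+C^\top y,\qquad s(0)=0,\\
\dot r&=\tfrac12|y|^2-c_0^\top y+l^\top s+\tfrac12s^\top\Gamma C^\top y,\qquad r(0)=0 .
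\end{aligned}} \tag{11}
$$

*Proof.* We first prove (10). Lemma 3 applies with $m=2n-1$ and gives $\dim\mathcal A_m\le2n+1$. If $\mathcal A_a=\mathcal A_{a-1}$ for some $0\le a\le m$, then $\mathcal A_m$ is invariant under $\mathcal K$.

Otherwise $\dim\mathcal A_m=2n+1$, and both bounds of Lemma 3 are attained. There is then a basis $1,g_1,\dots,g_n,\psi_1,\dots,\psi_n$ in which the $g_i$ are independent of $p$ and the fields $Z_j$ of the $\psi_j$ are linearly independent. Every nontrivial combination of the $g_i$ has a gradient of constant nonzero $G$-length. Hence the $\nabla g_i$ are independent at every point. The constant matrix $\{g_i,\psi_j\}=\nabla g_i^\top Z_j$ is invertible, because a null vector would give a combination of the $Z_j$ that vanishes everywhere.

Since $\{g_i,g_j\}=0$, the bracket matrix of $\Psi=(g,\psi)$ is invertible. Consequently $D\Psi$ is invertible everywhere. Let $\psi'\in\mathcal A_{m+1}$. Its brackets with $\Psi$ are constant, so $\{\psi'-b^\top\Psi,\Psi\}=0$ for some constant vector $b$. Thus $\psi'-b^\top\Psi$ is constant, and $\mathcal A_m$ is again invariant. In both cases (10) holds and $\kappa=\infty$.

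We now prove (11). Let $\Theta_s$ be the time-one Hamiltonian flow of $s^\top\Psi$. It maps the fibre over $x$ affinely onto the fibre over $\varphi_s^1(x)$. By the method of characteristics, it carries the graph of $\nabla U$ to that of $\nabla\mathcal T_sU$ for smooth $U$. Along this flow, $\Psi$ has derivative $\Gamma s$ and $\mathcal H_0$ has derivative $-s^\top(L\Psi+l)$. For $\xi=\Theta_s(\xi_0)$, integration gives
$$
\mathcal H_0(\xi)=\mathcal H_0(\xi_0)-s^\top\big(L\Psi(\xi)+l\big)+\tfrac12s^\top L\Gamma s . \tag{12}
$$

The graph of $\mathcal T_sU$ is the image of the graph of $U$ under the time-one flow of $\hat Z_s=(Z_s,-g_s)$ on $\mathbb R^n\times\mathbb R$. The bracket $[\hat Z_s,\hat Z_{s'}]=(0,s^\top\Gamma s')$ commutes with all these fields. The derivative of the time-one map in the direction $s'$, evaluated at the image point, is therefore
$$
\int_0^1(\exp\sigma\hat Z_s)_*\hat Z_{s'}\,d\sigma=\hat Z_{s'}-\tfrac12(0,s^\top\Gamma s').
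$$
In terms of functions, this says
$$
D_s(\mathcal T_sU)\,s'=-s'^\top\Psi(x,\nabla\mathcal T_sU)-\tfrac12s^\top\Gamma s' . \tag{13}
$$

Let $s$ and $r$ solve (11). The relation $\gamma(\tau)=\varphi^1_{s(\tau)}(\gamma_0(\tau))$ is a bijection of $H^1$ paths that preserves the initial point. Put $\beta(\tau)=\int_0^1g_{s(\tau)}(\varphi_{s(\tau)}^{-\sigma}(\gamma(\tau)))\,d\sigma$. For $U(x)=p_0^\top x$ we have $(\mathcal T_sU)(\gamma)=p_0^\top\gamma_0-\beta$. Differentiate this in $\tau$ and use (13). With $(\gamma,p)=\Theta_s(\gamma_0,p_0)$, we get
$$
p^\top\dot\gamma-\dot s^\top\Psi(\gamma,p)-\tfrac12s^\top\Gamma\dot s=p_0^\top\dot\gamma_0-\dot\beta
$$
for almost every $\tau$ and all $p_0$. Substitute (12) and the equation for $\dot s$. The terms containing $\Psi$ cancel, and so do the terms quadratic in $s$, because $\Gamma$ is skew. What remains is
$$
p^\top\dot\gamma-\mathcal H_y(\gamma,p)=p_0^\top\dot\gamma_0-\mathcal H_0(\gamma_0,p_0)-\dot\beta+\dot r .
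$$
Maximizing over $p_0$, equivalently over $p$, produces the integrands of (1). Hence
$$J_t[\gamma;y]=J_t[\gamma_0;0]-\beta(t)+r(t).$$
Minimizing subject to $\gamma(t)=x$ gives (11). ∎

**Remark 1.** The function $V(\cdot,t;0)$ is independent of the data and plays the role of the Riccati solution. In the setting (7) with $h=Cz$, every $u_k$ is linear, so $\kappa=\infty$. The proof of (11) applies with $\Psi=(z,p)$, for which $\mathcal T_sU(z)=U(z-s_2)-s_1^\top(z-s_2/2)$. Here $V(\cdot,t;0)$ is quadratic with Hessian $P$. Up to a constant, the data enter through $-s_1-Ps_2$, which satisfies the linear equation in (8). This recovers the theorem of [1].

### B. Approximate Realization

For $\lambda<0$, consider the filter of order $N=Kd$ given by
$$
\boxed{\ \dot s_k=k\lambda s_k+y,\quad s_k(0)=0\quad(1\le k\le K),\qquad W(x,t,s)=V(x,t;y_s).\ } \tag{14}
$$
To define $y_s$, let $\mathcal P_K$ be the space of functions $\sum_{k=1}^Ka_ke^{k\lambda(t-\tau)}$ with $a_k\in\mathbb R^d$. The vector $s(t)$ lists the inner products of $y$ with a basis of $\mathcal P_K$. We let $y_s$ be the element of $\mathcal P_K$ whose inner products are $s$. Thus $y_{s(t)}=\Pi y$ is the orthogonal projection of $y$ onto $\mathcal P_K$.

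**Theorem 2.** Let $\kappa<\infty$. Given $T,\rho,\lambda$ and a bounded set $\Omega$, there is $c$ such that (14) satisfies
$$
\operatorname{osc}_\Omega\big[V(\cdot,t;y)-W(\cdot,t,s(t))\big]\le cK^{-\kappa}\|y-\Pi y\|_2
$$
for all $K\ge\kappa$, $0<t\le T$ and $\|y\|_2\le\rho$. In particular, $\mathcal E_N=O(N^{-\kappa})$.

*Proof.* As in [16], change variables to $\nu=e^{\lambda(t-\tau)}\in[e^{\lambda t},1]$. Then $\mathcal P_K$ consists of the functions $\nu\,\pi(\nu)$ with $\deg\pi<K$. Since $\nu\ge e^{\lambda T}$, Jackson's theorem applied to $e/\nu$ gives
$$
\|e-\Pi e\|_2\le cK^{-\kappa}\|e\|_{H^\kappa}\qquad(e\in H^\kappa).
$$
Let $\delta=y-\Pi y$ and $x,x'\in\Omega$. The segment $\Pi y+\theta\delta$, $0\le\theta\le1$, lies in the ball of radius $\rho$. By Lemmas 1(a) and 2(b), the functions $e$ in (3) are bounded in $H^\kappa$ along this segment. Since $\delta\perp\mathcal P_K$,
$$
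|\langle e,\delta\rangle|=|\langle e-\Pi e,\delta\rangle|\le cK^{-\kappa}\|\delta\|_2 .
$$
Now apply (3). ∎

The projections $\Pi y$ need not converge to $y$ at any rate. The rate comes from the cancellation in Lemma 2(b).

### C. Optimality of the Rate

The following lemma will be applied both to the value function and to the estimate.

**Lemma 4.** Let $\kappa<\infty$. Let $F:\mathcal Y\to\mathbb R$ be weakly sequentially continuous and satisfy (3) on segments in $\mathcal Y$, with
$$e_y\in H^\kappa,\qquad e_y^{(\kappa)}=q_y+B_yy.$$
Assume that $q_y$ and $B_y$ are continuous in $\tau$, and that they converge uniformly to $q=q_{y^0}$ and $B=B_{y^0}$ whenever $y\rightharpoonup y^0$ in $\mathcal Y$. Assume also that $B^\top=(-1)^\kappa B$ and $B\not\equiv0$.

Then $F$ is not affine. Moreover, there is $c>0$ such that
$$
\sup_{y\in\mathcal Y}|F(y)-\tilde F(s(t))|\ge cN^{-\kappa}
$$
for every $N\ge1$, every system (9) and every function $\tilde F$.

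*Proof.* We construct oscillations that change $F$, and then hide one of them from the filter.

*Step 1: a profile.* Choose $\tau_*$ with $B_*=B(\tau_*)\ne0$, and a nonzero $\phi\in C_c^\infty(0,1)$ with mean zero.

- If $\kappa$ is even, take $\chi=\phi v$ with $v^\top B_*v\ne0$.
- If $\kappa$ is odd, take $\chi=\phi v+\phi'\bar v$ with $v^\top B_*\bar v\ne0$.

Put
$$
\omega(\tau)=\int_0^1\chi(\sigma)^\top B(\tau)\chi^{(\kappa)}(\sigma)\,d\sigma .
$$
Integration by parts shows that $\omega(\tau_*)$ equals $\pm v^\top B_*v\,\|\phi^{(\kappa/2)}\|_2^2$ in the first case and $\pm2v^\top B_*\bar v\,\|\phi^{((\kappa+1)/2)}\|_2^2$ in the second. Both are nonzero.

Fix a simplex $\mathcal S$ in the closed $\rho$-ball of $\mathbb R^d$ with $0$ in its interior. Scale $\chi$ so that $\pm\chi^{(\kappa)}$ take values in $\mathcal S$. On some interval $I\subset[0,t]$ of positive length, $\omega$ has constant sign and $|\omega|\ge\omega_0>0$.

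*Step 2: the response of $F$.* Divide $I$ into $2N$ cells of length $\eta=|I|/(2N)$, with left endpoints $\tau_i$. For $\alpha\in[-1,1]^{2N}$, set
$$
\Delta_\alpha(\tau)=\sum_i\alpha_i\,\chi\Big(\frac{\tau-\tau_i}{\eta}\Big),\qquad \delta_\alpha=\eta^\kappa\Delta_\alpha^{(\kappa)} .
$$
Then $\delta_\alpha$ takes values in $\mathcal S$. Both functions are uniformly bounded and have mean zero on each cell. They therefore tend weakly to zero as $N\to\infty$, however $\alpha$ is chosen. By hypothesis,
$$
e^{(\kappa)}_{y^0+\theta\delta_\alpha}=q+By^0+\theta B\delta_\alpha+o(1)\quad\text{in }L^\infty,
$$
uniformly in $\alpha$ and in $\theta\in[0,1]$. Also $\langle q+By^0,\Delta_\alpha\rangle=o(1)$, and integration by parts gives $\langle e,\delta_\alpha\rangle=(-\eta)^\kappa\langle e^{(\kappa)},\Delta_\alpha\rangle$. Using (3) and the continuity of $B$, we obtain, uniformly in $\alpha$,
$$
F(y^0+\delta_\alpha)-F(y^0)=\frac{(-\eta)^\kappa}{2}\Big(\eta\sum_i\alpha_i^2\,\omega(\tau_i)+o(1)\Big). \tag{15}
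$$
For large $N$, the choices $\alpha=\pm(1,\dots,1)$ give nonzero increments of the same sign. Hence $F$ is not affine.

*Step 3: the response of the filter.* By variation of constants, the state produced by the data $y^0+\delta$ has the form
$$s(t)=s_*+\int_0^t\beta(\tau,\delta(\tau))\,d\tau.$$
Let $\bar\beta(\tau,\cdot)$ be the affine map that agrees with $\beta(\tau,\cdot)$ at the vertices of $\mathcal S$. Define $\ell(\delta)=s_*+\int_0^t\bar\beta(\tau,\delta(\tau))\,d\tau$.

The condition $\ell(\delta_\alpha)=\ell(0)$ consists of $N$ homogeneous linear equations in $\alpha$. Let $\alpha$ be an extreme point of their solution set in the cube. At least $N$ of its coordinates equal $\pm1$. Otherwise, a nonzero solution supported on the remaining coordinates could be added to and subtracted from $\alpha$. For large $N$, independently of the filter, (15) gives
$$
|F(y^0+\delta_\alpha)-F(y^0)|\ge\tfrac18|I|\,\omega_0\,\eta^\kappa . \tag{16}
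$$

Let $\delta$ be either $0$ or $\delta_\alpha$. Divide $[0,t]$ into $j$ equal intervals. On each, apply Lyapunov's theorem with the barycentric coordinates of $\delta$ as weights. This gives a vertex-valued function $\delta^j$ such that $(\delta^j,\bar\beta(\cdot,\delta^j))$ and $(\delta,\bar\beta(\cdot,\delta))$ have the same integral over each interval.

It follows that $\delta^j\rightharpoonup\delta$ as $j\to\infty$. Since $\delta^j$ is vertex-valued, the data $y^0+\delta^j\in\mathcal Y$ produce the state $\ell(\delta^j)=\ell(\delta)=\ell(0)$. By weak continuity, both $F(y^0)$ and $F(y^0+\delta_\alpha)$ lie within the worst-case error of the single number $\tilde F(\ell(0))$. That error is therefore at least half the right side of (16).

This proves the bound for large $N$. It extends to all $N$, because a filter can be padded with unused states. ∎

For $\kappa<\infty$, define $m_0(a)=M_\kappa(a,\nabla V_0(a))$.

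**Theorem 3.** Let $\kappa<\infty$, and assume one of the following.

1. $M_\kappa$ is independent of $p$ and is not constant on $\Omega$.
2. $m_0$ is real analytic and not constant.
3. $m_0$ is not constant on $\Omega$, and $t$ is small enough, depending on the model, $\Omega$ and $\|y^0\|_\infty$.

Then, for every $\rho>0$, there are $c_1,c_2>0$ with
$$
c_1N^{-\kappa}\le\mathcal E_N\le c_2N^{-\kappa}\qquad(N\ge1).
$$
Moreover, all approximations of $V$ that are affine in $y$, up to a term independent of $x$, have worst-case error bounded below by a common positive constant.

*Proof.* The upper bound is Theorem 2. Let $\Omega'\subset\Omega$ be the set of endpoints $x$ with a unique optimal extremal $\xi_x$ for $y^0$. It has full measure by Lemma 1(c). We claim that the function $\tau\mapsto M_\kappa(\xi_x(\tau))$ is not the same for all $x\in\Omega'$.

In case 1, evaluate at $\tau=t$ and use the density of $\Omega'$.

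In case 2, suppose the claim fails. Then the initial points of these extremals lie in one level set of $m_0$, which is a null set. The map from the initial point of an extremal to its endpoint is $C^1$ on its open domain, so it preserves null sets. Thus $\Omega'$ is null, a contradiction.

In case 3, choose two balls in $\Omega$ on which $m_0$ has disjoint ranges. By Lemma 1(a), $|\gamma(0)-x|\le c\sqrt t$ for $t\le1$. For small $t$, endpoints in $\Omega'$ near the two centres have initial points in the respective balls. This proves the claim.

Take $x,x'\in\Omega'$ with $B=M_\kappa(\xi_x)-M_\kappa(\xi_{x'})\not\equiv0$. By Lemmas 1 and 2, the function $F(y)=V(x',t;y)-V(x,t;y)$ satisfies the hypotheses of Lemma 4. Applying that lemma with $\tilde F(s)=W(x',t,s)-W(x,t,s)$ gives the lower bound. Finally, $F$ is not affine, so it has positive uniform distance from the affine functions on $\mathcal Y$. ∎

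### D. Error Bounds for the Estimate

Let $\xi(\tau;a)$ be the extremal with $\gamma(0)=a$. We call $y$ *regular at time $t$* if the free-end minimizer is unique and the matrix $Y=\partial_ap(t;a)$ is invertible at its initial point.

For a Gaussian prior, the noise-free output of the trajectory starting at $\mu$ is regular at all times. Indeed, that trajectory is the only path of zero cost, and $p\equiv0$ along it. The matrix $(\partial_a\gamma)^\top\partial_ap$ starts at $\Sigma^{-1}$ and has derivative
$$(\partial_ap)^\top G\,\partial_ap+(Dh\,\partial_a\gamma)^\top Dh\,\partial_a\gamma\succeq0.$$
Hence $Y$ is invertible.

**Theorem 4.** Let $\kappa<\infty$, and let $y^0$ be regular at time $t$, with optimal initial point $a^0$. For all sufficiently small $\rho>0$, every $y\in\mathcal Y$ is regular and $\hat{\mathcal E}_N\le c_2N^{-\kappa}$. For large $K$, the minimizer of the read-out (14) attains this rate. If $Dm_0(a^0)\ne0$, then also $\hat{\mathcal E}_N\ge c_1N^{-\kappa}$ with $c_1>0$.

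*Proof.* Extremals depend in a $C^1$ way on $(a,y)\in\mathbb R^n\times L^2$. The implicit function theorem gives a locally unique $C^1$ solution $a(y)$ of $p(t;a)=0$. By Lemma 1(b), every minimizer for data near $y^0$ starts at $a(y)$. Hence all data in some $L^2$ ball $\mathcal B$ about $y^0$ are regular. We shrink $\mathcal B$ so that $Y^{-1}$ is bounded on it, and take $\rho$ so small that $\mathcal Y$ lies in the concentric ball of half the radius.

Along the optimal extremal, put
$$
\zeta=(\zeta_x,\zeta_p)=\partial_a\xi\;Y^{-1},\qquad \mathcal G=Dh(\gamma)\,\zeta_x .
$$
Let $(\gamma_1,p_1)$ be the derivative of the optimal extremal in a data direction $\delta$. It solves the linearization of (2), with the forcing $-Dh^\top\delta$ in the second equation. The matrix $\zeta$ solves the unforced linearization. Therefore
$$
\tfrac{d}{d\tau}\big(\zeta_p^\top\gamma_1-\zeta_x^\top p_1\big)=\mathcal G^\top\delta .
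$$
The expression in parentheses vanishes at $0$, because $\nabla^2V_0$ is symmetric. It equals $\gamma_1(t)$ at $t$, because $\zeta_p(t)=I$ and $p_1(t)=0$. Thus
$$
D_y\hat x\,\delta=\int_0^t\mathcal G^\top\delta\,d\tau . \tag{17}
$$
Differentiating (5) with respect to $a$ gives
$$
\mathcal G^{(k)}=Du_k(\xi)\,\zeta\quad(k<\kappa),\qquad \mathcal G^{(\kappa)}=D_\xi\big(u_\kappa+M_\kappa y\big)\,\zeta . \tag{18}
$$
So $\mathcal G$ is bounded in $H^\kappa$ on $\mathcal B$. Since $\Pi y^0\to y^0$ and $\Pi$ is a contraction, $\Pi\mathcal Y\subset\mathcal B$ for large $K$. The proof of Theorem 2, with (17) in place of (3), gives
$$|\hat x(t;y)-\hat x(t;\Pi y)|\le cK^{-\kappa}.$$

For the lower bound, choose a unit vector $v$ with $Dm_0(a^0)[Y^{-1}v]\ne0$. We apply Lemma 4 to $F=v^\top\hat x$, with
$$e_y=\mathcal Gv,\qquad q_y=Du_\kappa\,\zeta v,\qquad B_y=DM_\kappa[\zeta v].$$
By the choice of $v$, we have $B(0)\ne0$. The symmetry of $B$ follows from Lemma 2, and the weak continuity of $F$ from Lemma 1(b).

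It remains to check convergence when $y_j\rightharpoonup y^0$. The optimal extremals converge uniformly. The coefficients of the linearized equations are affine in the data, so they converge weakly in $L^2$. The solutions $\partial_a\xi_j$ are bounded in $H^1$, and every uniform limit solves the limiting equation with the limiting initial value. Hence $\zeta_j\to\zeta$ uniformly, and so do $q_{y_j}$ and $B_{y_j}$. ∎

The constants so far depend on the horizon. This dependence disappears for models close to the exact case of [1].

**Assumption 2.** The prior is Gaussian, $G=R$ is constant, $f=\Lambda x+\varepsilon f_1$ and $h=Cx+\varepsilon h_1$. The pair $(\Lambda,C)$ is detectable. The maps $f_1,h_1$ are smooth and bounded, with bounded first derivatives.

**Theorem 5.** Under Assumption 2, for every $\rho>0$ there are $\varepsilon_0>0$ and $\lambda<0$ with the following property. If $|\varepsilon|\le\varepsilon_0$, every record with $\|y\|_\infty\le\rho$ is regular at all times. If also $\kappa<\infty$, the linear system in (14) has a read-out $X$ such that
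$$
\sup_{t>0}\ \sup_{\|y\|_\infty\le\rho}|\hat x(t;y)-X(t,s(t))|\le cK^{-\kappa}\qquad(K\ge\kappa).
$$

*Proof.* Let
$$L_0=\begin{pmatrix}\Lambda&R\\ C^\top C&-\Lambda^\top\end{pmatrix}.$$
We first show that there is $c_*$, independent of $t$, such that every Lipschitz path $\xi=(x,p)$ on $[0,t]$ satisfies
$$
\|\xi\|_\infty\le c_*\big(\|\dot\xi-L_0\xi\|_\infty+|p(0)-\Sigma^{-1}x(0)|+|p(t)|\big). \tag{19}
$$
Along solutions of $\dot\xi=L_0\xi$, we have $\frac{d}{d\tau}x^\top p=p^\top Rp+|Cx|^2$. A constant or periodic solution thus has $p\equiv0$ and $Cx\equiv0$, and vanishes by detectability. So $L_0$ is hyperbolic. Being Hamiltonian, it has stable and unstable subspaces of dimension $n$.

On the stable subspace $x^\top p\le0$, so $\xi\mapsto p-\Sigma^{-1}x$ is injective there. An unstable solution with $p(0)=0$ has $p\equiv0$ and $Cx\equiv0$ for negative times, and vanishes by detectability. So $\xi\mapsto p$ is injective on the unstable subspace.

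Extend the forcing $\dot\xi-L_0\xi$ by zero and subtract the corresponding bounded solution on $\mathbb R$. This reduces (19) to
$$\xi=e^{\tau L_0}\xi_-+e^{(\tau-t)L_0}\xi_+,$$
with $\xi_-$ stable and $\xi_+$ unstable. The linear map from $(\xi_-,\xi_+)$ to the two boundary expressions is continuous in $t\in[0,\infty]$. It is invertible at $t=\infty$ by the preceding paragraph. For finite $t$, zero boundary expressions give $0=x(t)^\top p(t)\ge x(0)^\top\Sigma^{-1}x(0)$, hence $\xi=0$. Compactness of $[0,\infty]$ proves (19).

The free-end conditions read
$$
\dot\xi=L_0\xi-(0,C^\top y)+\varepsilon\mathcal N(\xi,y),\qquad p(0)=\Sigma^{-1}(x(0)-\mu),\qquad p(t)=0,
$$
where $\mathcal N=\big(f_1,\,-Df_1^\top p+C^\top h_1+Dh_1^\top(h-y)\big)$. For $|\varepsilon|\le1$ and $|y|\le\rho$, we have $|\mathcal N|\le c(1+|\xi|)$. For small $\varepsilon_0$, (19) therefore confines all solutions to a ball independent of $t$, $y$ and $\varepsilon$.

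Put $\beta=1/(4c_*)$, and reduce $\varepsilon_0$ so that $|\varepsilon D_\xi\mathcal N|\le\beta$ on this ball. Applying (19) to the difference of two solutions gives uniqueness. Applying it to $\partial_a\xi\,v$, where $Yv=0$, gives $v=0$. Hence $y$ is regular.

For a unit vector $v$, apply (19) to $\tilde\zeta=e^{\beta(t-\tau)}\zeta v$. This gives $\|\tilde\zeta\|_\infty\le c_*(2\beta\|\tilde\zeta\|_\infty+1)$, so $\|\tilde\zeta\|_\infty\le2c_*$. By (18),
$$
|\mathcal G^{(k)}(\tau)|\le ce^{-\beta(t-\tau)}\qquad(0\le k\le\kappa).
$$
Take $\lambda=-\beta/(4n+1)$ and $\nu=e^{\lambda(t-\tau)}$. By Theorem 1, $\kappa\le4n$. Hence
$$|\partial_\nu^\kappa(\mathcal G/\nu)|\le c\,\nu^{4n-\kappa}\le c.$$
Jackson's theorem gives a matrix polynomial $\pi$ of degree less than $K$ with $|\mathcal G-\nu\pi(\nu)|\le cK^{-\kappa}\nu$.

Suppose that $y$ and $\tilde y$ are bounded by $\rho$ and produce the same state $s(t)$. Then $y-\tilde y\perp\mathcal P_K$. Integrating (17) along the segment between them gives
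$$
|\hat x(t;y)-\hat x(t;\tilde y)|\le cK^{-\kappa}\int_0^t\nu\,d\tau\le \frac{c}{|\lambda|}K^{-\kappa}.
$$
It remains to set $X(t,s)=\hat x(t;\tilde y)$ for any record $\tilde y$ that is bounded by $\rho$ and produces $s$. ∎

## IV. Computation of the Index and Necessity of the Test

By Theorem 1, the index is determined by $M_1,\dots,M_{4n}$. These are obtained by differentiation, and no eigenfunction is required. We now show that the test is necessary for almost every Gaussian prior, and evaluate it in the setting of [1].

**Corollary 1.** Fix $f,G,h$ with $\kappa<\infty$. For all Gaussian priors outside a Lebesgue null set of parameters $(\mu,\Sigma)$, the function $m_0$ is not constant. For these priors, no KBK-type filter gives $V$ exactly, up to an additive constant, for all states, times and bounded data.

*Proof.* Since $M_\kappa$ is polynomial in $p$, the derivative $Dm_0(a)$ is analytic in $(\mu,\Sigma)$ for each $a$. Suppose it vanishes for all $a,\mu,\Sigma$. Then each entry $M$ of $M_\kappa$ satisfies $\partial_xM+\Sigma^{-1}\partial_pM=0$ at every $(x,p)$, for every $\Sigma$. This makes $M_\kappa$ constant, a contradiction. Hence, for some $a$, the derivative $Dm_0(a)$ vanishes only on a null set of parameters. The last claim follows from case 3 of Theorem 3. ∎

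If $f,G,h$ are analytic, case 2 of Theorem 3 applies to these priors for every $t$, $\Omega$ and $y^0$. If $\kappa=2$, case 1 applies to every prior on every sufficiently large ball.

**Corollary 2.** In the setting (7), exactly one of the following holds.

1. The components of $h$ lie in $\operatorname{span}\{1,\phi_1,\dots,\phi_n\}$, and an exact KBK-type filter exists.
2. We have $\kappa=2$. For every sufficiently large ball $\Omega$ and all $t,y^0,\rho$, there are $c_1,c_2>0$ with $c_1N^{-2}\le\mathcal E_N\le c_2N^{-2}$.

In case 2, the error of the lifted value functions of [1] stays above a positive constant, however many products of eigenfunctions are used.

*Proof.* If $h$ is affine in $z$, then $\kappa=\infty$ and Theorem 1 applies. Conversely, suppose that $M_2$ is constant. After a linear change of coordinates, $R=I$ and each component $g$ of $h$ has $|\nabla g|$ constant. Then $\nabla^2g\,\nabla g=0$, so the gradient curves are straight lines defined for all times. Differentiating again shows that $S=\nabla^2g$ satisfies $\dot S=-S^2$ along them. A symmetric solution that exists for all real times is zero. Hence $h$ is affine.

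Every other output therefore has $\kappa=2$, and case 1 of Theorem 3 applies. In the lifted functions of [1], the quadratic coefficient is independent of $y$ and the linear coefficient is affine in $y$. The last assertion of Theorem 3 covers them. ∎

## V. Analytical Examples

### A. Example 1: Output Quadratic in the Eigenfunctions

The first example of [1] has $h=z_2+z_1^2$ in eigenfunction coordinates, with $R$ a multiple of the identity. Up to a positive factor, $M_2=-(1+4z_1^2)$. The optimal rate for the value function is therefore $N^{-2}$, for every $\Omega$ and every $t$. By Theorem 4, this is also the optimal rate for the estimate near the noise-free record, provided that the prior mean has $z_1\ne0$.

### B. Example 2: Additive Noise

Let $G=I$ in the original coordinates, and let $h(x)=x$. Then
$$u_1=f+p,\qquad u_2=Df\,(f+p)-Df^\top p+x,$$
so $M_2=-I$ and $M_3=Df^\top-Df$. If $f$ is a gradient, then $M_3=0$, and Lemma 2 gives $M_4=-\frac12\nabla^2(|f|^2+|x|^2)$. The following drifts all satisfy Assumption 1.

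| Drift | $\kappa$ | Order of $\mathcal E_N$ |
|---|---|---|
| Lorenz system | $3$ | $N^{-3}$ |
| $x-x^3$ | $4$ | $N^{-4}$ |
| $\sqrt{1+x^2}$ | $\infty$ | $0$ for $N\ge2$ |

The last system has no equilibrium, and hence no principal eigenfunction. Its exact filter has $\Psi=(x,p+f)$, with $\dot s_1=-2s_2+y$ and $\dot s_2=-s_1$.

With additive noise, the span condition is also not sufficient for exactness. For $f=-\tanh x$ and $G=1$, the output $h=\sinh x$ is the principal eigenfunction. Nevertheless $M_2=-\cosh^2x$, so $\kappa=2$.

### C. Example 3: A System with Index $4n$

Choose a nonzero $\vartheta\in C_c^\infty(\mathbb R\setminus\{0\})$ with $|\vartheta''|\le\frac12$. Define
$$
U(x)=\tfrac32|x|^2+\sum_{i<n}x_ix_{i+1}+\vartheta(x_n),\qquad
S(x)=\min_{\gamma(0)=x}\int_0^\infty\big(\tfrac12|\dot\gamma|^2+U(\gamma)\big)d\tau .
$$
The functional is smooth and strongly convex on $H^1(0,\infty)$, so $S$ is smooth by the implicit function theorem. The minimizer has $\dot\gamma(0)=-\nabla S(x)$, and conservation of energy gives $\frac12|\nabla S|^2=U$. The model $f=-\nabla S$, $G=I$, $h=x_1$, with any Gaussian prior, therefore satisfies Assumption 1.

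In the canonical coordinates $(x,v)$ with $v=p+f$, we have $\mathcal H_0=\frac12|v|^2-U-\frac12x_1^2$. By induction, for $j<n$ the function $u_{2j}$ equals $x_{j+1}$ plus a linear combination of $x_1,\dots,x_j$. The function $u_{2j+1}$ is the same expression in $v$. Finally, $u_{2n}$ equals $\vartheta'(x_n)$ plus a linear function of $x$.

All brackets among $u_0,\dots,u_{2n-1}$ are constant, so Lemma 2 gives $\kappa\ge4n$. It also gives
$$
M_{4n}=-\{u_{2n},u_{2n-1}\}=-\vartheta''(x_n)+\text{const}.
$$
Hence $\kappa=4n$, and the number of conditions in Theorem 1 cannot be reduced.

## VI. Conclusion

Under Assumption 1, a single index governs filters that combine linear state dynamics with a static read-out. If $4n$ bracket matrices are constant, at most $2n$ linear states solve the Mortensen problem exactly. Otherwise $N$ states achieve error $O(N^{-\kappa})$ on bounded sets, and this rate is optimal under the conditions of Theorem 3. In principal eigenfunction coordinates, with the noise weight of [1], the only possibilities are exactness and the rate $N^{-2}$. Degenerate process noise, white-noise records and efficient evaluation of the read-out remain to be studied.
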